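# On Weighting Clustering with Unbounded Loss Variations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nock and Nielsen showed that a clustering algorithm which keeps a small advantage on reweighted data improves all but an exponentially small fraction of the points. Their guarantee compares the advantage with the largest loss variation of any point, so one outlier per round can void it. It also requires identical leveraging coefficients. This paper removes both restrictions, using new weights and a line search. The largest variation may be replaced by any moment of order $p>1$ under the current weights or, more generally, by an Orlicz-type norm. We determine the optimal number of rounds under each such assumption, up to a constant factor, and show that one scheme attains all these optima. If the advantage is $\rho$ times the weighted $L_p$ norm of the variations, then $\Theta(\rho^{-2}\ln(1/\epsilon)+(\epsilon\rho^p)^{-1/(p-1)})$ rounds are necessary and sufficient to improve all but a fraction $\epsilon$ of the points. Under the same assumption, the original update can leave half of the points unimproved for any prescribed number of rounds.

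**Index Terms**—Clustering, boosting, weak clustering assumption, heavy tails, drifting games, k-means.

## 1 Introduction

Boosting turns a small advantage, obtained repeatedly on reweighted data, into a strong guarantee on the original data [2], [3]. Nock and Nielsen [1] carried this principle over to iterative clustering. Let $\gamma_t$ be the decrease of the weighted loss in round $t$, and let $\overline d_t$ be the largest loss variation of a single point. With exponential weights and normalization coefficients $Z_t$, they bound the proportion of points not improved after $T$ rounds by

$$\mathrm{prop}_T\le\prod_{t<T}Z_t\le\exp\Big(-\sum_{t<T}\frac{\gamma_t^2}{2\overline d_t^{\,2}}\Big),\tag{1}$$

provided that all rounds have the same leveraging coefficient [1, Lemma 9 and (28)]. For monotone coefficients, they also bound the decrease of the average loss [1, Lemma 8].

Clustering losses, however, are squared distances or negative log-likelihoods. One distant point can make $\overline d_t$ arbitrarily large, however little it weighs. One would rather compare $\gamma_t$ with an average size of the variations, computed under the same weights as $\gamma_t$.

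To the best of our knowledge, later work does not give such a guarantee on $\mathrm{prop}_T$. The sharp analyses of boosting by drifting games concern bounded steps [4], [5], [6], and boosting for general losses still normalizes by a maximum [7]. Second-order regret bounds use a variance but retain the range of the losses [8], [9]. Recent results on heavy-tailed experts remove the range by assuming a moment bound for *every* expert [10], [11]. Here the experts are the points, and a weighted moment hardly constrains the light ones. Finally, $L_2$ conditions on the weak learner appear in [12], [13], where they serve to bound the suboptimality of a convex objective.

This paper determines what weighting can achieve under moment assumptions. It makes four contributions:

1. A weighting scheme that recovers (1) up to a factor 4, without identical coefficients, and extends it to a large class of moment and tail assumptions. The scheme also controls the average loss (Theorem 1).
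2. A variant that needs to know neither the assumption, nor the advantage, nor the target proportion (Theorem 2).
3. A matching lower bound for every assumption in the class and every scheme (Theorem 3), and a proof that the update of [1] fails (Lemma 3).
4. Explicit rates. In particular, a moment of order $p>2$ gives the rate of (1), leading constant included, as long as $\epsilon\gg\rho^{p-2}$ (Theorem 4).

Several ideas are borrowed. Weights given by the slope of a potential, and lower bounds based on independent errors, come from [2], [4]. BrownBoost [14] takes a target error as input, gives up on hopeless points, and searches jointly for a step and a clock increment. Treating the average as an extra expert with a large prior comes from [15]. Slowly decaying potentials go back to Dubins and Savage [16], and the two terms of our $L_p$ rate parallel the Fuk–Nagaev inequality [17]. The new ingredients are a single potential that suits all tail assumptions, and a lower bound that holds for arbitrary step lengths.

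Section 2 fixes the setting. Section 3 gives the scheme and its guarantees. Section 4 proves their optimality, and Section 5 concludes.

## 2 Definitions and Preliminaries

We mostly keep the notation of [1]. There are $n$ points $\mathbf x_i$, and $\mathbf u$ is the uniform distribution. The loss of point $i$ before round $t\ge0$ is $\ell_{t,i}$. We write

$$\ell_t(\mathbf u)=\frac1n\sum_i\ell_{t,i},\qquad \mathrm{prop}_T=\frac1n\,|\{i:\ell_{T,i}\ge\ell_{0,i}\}|.$$

In round $t$, the weighting scheme picks a distribution $\mathbf w_t$. The clustering algorithm proposes new models, with a vector of loss variations $\mathbf d_t$. We set

$$\gamma_t=-\langle\mathbf w_t,\mathbf d_t\rangle,\qquad \overline d_t=\max_i|d_{t,i}|,\qquad Z_t(c)=\sum_iw_{t,i}e^{-cd_{t,i}}.$$

The scheme then picks a step length $\alpha_t\in[0,1]$, and the new losses satisfy

$$\ell_{t+1,i}\le\ell_{t,i}+\alpha_td_{t,i},\qquad 1\le i\le n.\tag{2}$$

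With $\alpha_t=1$ and equality in (2), this is the setting of [1].

Shorter steps are available whenever the loss of each point has a convex upper bound $Q_{t,i}(\theta)$ that is exact at the current parameters $\theta_t$. For a proposal $\theta'$, let $d_{t,i}=Q_{t,i}(\theta')-Q_{t,i}(\theta_t)$ and move to $\theta_t+\alpha_t(\theta'-\theta_t)$. All four algorithms treated in [1] have such a bound:

- For k-means and fuzzy k-means, freeze the memberships.
- For Gaussian EM with the negative log-likelihood, use the usual E-step bound. It is convex in the mixing proportions and the natural parameters.
- For harmonic means, use the tangent plane of the harmonic mean, which is concave in the powers of the distances.

**Definition 1.** *A* gauge *of order $r\in(1,2]$ is a function $\Psi:[0,\infty)\to[0,\infty]$ with $\Psi(0)=0$ and $\Psi(1)=1$ such that $\Psi(s)/s^r$ is nondecreasing for $s>0$. For $0<\rho\le1$, round $t$ is* $(\Psi,\rho)$-weak at scale $\sigma>0$ *if*

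$$\sum_iw_{t,i}\,\Psi(|d_{t,i}|/\sigma)\le1\qquad\text{and}\qquad\gamma_t\ge\rho\sigma.\tag{3}$$

For $p>1$, the gauge $s^p$ has order $\min\{p,2\}$ and compares $\gamma_t$ with the weighted $L_p$ norm of $\mathbf d_t$. The gauge equal to $s^2$ on $[0,1]$ and infinite beyond compares it with the largest variation on the support of $\mathbf w_t$, as in (1).

**Definition 2.** *For $0<\epsilon\le1/2$, let $h(s)=\rho\Psi(s)/s$ and $\mathcal S=\{s\ge1:h(s)\le1/\epsilon\}$. The* rate *of the assumption is*

$$I=I(\Psi,\rho,\epsilon)=\inf_{s\in\mathcal S}\ \frac\rho s\ln\big(1+h(s)\big).\tag{4}$$

The function $h(s)/s^{r-1}$ is nondecreasing and $h(1)=\rho$. Hence $\mathcal S$ is a bounded interval containing 1, and $0<I\le\rho^2$. The rate will take the place of $\gamma_t^2/\overline d_t^{\,2}$ in (1).

## 3 A Weighting Scheme for Unbounded Variations

Fix $\epsilon\in(0,1/2]$ and let $L=\ln(4/\epsilon)>2$. For $y\le L$, define

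$$\phi(y)=e^y+\psi(y),\qquad\psi(y)=\frac1{\ln(e+1-y/L)},$$

and let $\phi(y)=\phi(L)=e^L+1$ for $y>L$. Let $\omega$ be the right derivative of $\phi$. It is positive below $L$ and zero from $L$ on. For $\mathbf y\in\mathbb R^n$ with mean $\overline y$, the potential is

$$\Phi(\mathbf y)=\frac1n\sum_i\phi(y_i)+\phi(\overline y).$$

The term $\psi$ keeps enough weight on well-clustered points for (3) to detect a proposal that would ruin them. The term $\phi(\overline y)$ protects the average loss.

**Algorithm 1.** `Weighted Clustering` $(\epsilon,\eta)$

**Input:** target $\epsilon\in(0,1/2]$, parameter $\eta>0$, initial models.

Set $\mathbf y_0=\mathbf 0$. **For** $t=0,1,\ldots$ **do**

1. Set $w_{t,i}\propto\omega(y_{t,i})+\omega(\overline y_t)$.
2. Obtain a proposal $\mathbf d_t$ from the clustering algorithm.
3. Call $(\alpha,a)\in[0,1]\times[0,\infty)$ *admissible* if $\Phi(\mathbf y_t+\eta\alpha\mathbf d_t+a\mathbf 1)\le4$. Pick an admissible pair $(\alpha_t,a_t)$ with the largest $a_t$.
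4. Take a step of length $\alpha_t$, and set $\mathbf y_{t+1}=\mathbf y_t+\eta\alpha_t\mathbf d_t+a_t\mathbf 1$.

Since $\Phi(\mathbf 0)<4$, the pair $(0,0)$ is always admissible and $\Phi(\mathbf y_t)\le4$ for all $t$. Moreover, $\Phi(\mathbf y)\le4$ implies $\overline y\le\ln4<L$. Thus all weights are positive and the admissible set is compact, so the algorithm is well defined.

### 3.1 An Upper Bound on the Potential

For $r\in(1,2]$ and $z\ge0$, let

$$K_r=\sup_{x\ge1}10\,x^{1-r}\ln^2(5x),\qquad R(z)=\min\{e^z-1,\ K_re^L(z/L)^{r-1}\}.$$

Note that $1<K_r<\infty$ and that $R$ is nondecreasing.

**Lemma 1.** *For all real $y$ and $z$,*

$$\phi(y+z)-\phi(y)\le\omega(y)\min\{e^z-1,\ z+|z|R(|z|)\}.$$

**Proof.** For $y<L$, put $v=e+1-y/L>e$. Then $\psi'(y)=1/(Lv\ln^2v)$ is increasing in $y$, and

$$(\ln\psi')'(y)=\frac{1+2/\ln v}{Lv}\le\frac3{eL}<1.$$

Hence $\omega(y)e^{-y}$ is nonincreasing on $\mathbb R$. That is, $\omega(y+x)\le\omega(y)e^x$ for $x\ge0$, with the reverse inequality for $x\le0$. Integrating from 0 to $z$ gives the first bound.

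For all $z$ we have $e^z-1-z\le|z|(e^{|z|}-1)$. If $|z|\le L$, convexity gives $e^{|z|}-1\le e^L|z|/L$, so $R(|z|)=e^{|z|}-1$ and the second bound follows. If $z<-L$, it follows from $e^z-1-z\le|z|$ and $R(|z|)\ge1$. It is trivial if $y\ge L$.

There remains the case $x=z/L>1$ and $b=(L-y)/L>0$. It suffices to prove

$$\frac{\phi(y+z)-\phi(y)}{\omega(y)}\le10\,e^Lz\ln^2(5x).\tag{5}$$

We use $1/\omega(y)\le L(e+b)\ln^2(e+b)$. If $b\le2x$, then $e+b\le5x$ and the numerator is at most $2e^L$, which gives (5).

If $b>2x$, then $y+z\le L-Lb/2\le L-b$. The numerator is at most $e^{L-b}+z\psi'(L-Lb/2)$, so the left side of (5) is at most

$$Le^L\cdot e^{-b}(e+b)\ln^2(e+b)+z\cdot\frac{(e+b)\ln^2(e+b)}{(e+b/2)\ln^2(e+b/2)}.$$

The function $e^{-b}(e+b)\ln^2(e+b)$ decreases for $b\ge2$ and is below 2 at $b=2$. The last fraction is at most $2(1+\ln2)^2<6$. The total is therefore at most $2Le^L+6z\le8e^Lz$, and (5) follows. □

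Call a convex function $G:\mathbb R\to\mathbb R$ a *majorant* if $\phi(y+z)-\phi(y)\le\omega(y)G(z)$ for all $y$ and $z$. By Lemma 1, two examples are

$$G_1(z)=e^z-1,\qquad G_2(z)=z+\int_0^{2|z|}R(x)\,dx.$$

**Lemma 2.** *Let $G$ be a majorant, $\alpha\in[0,1]$, $a\ge0$, and $z_i=\eta\alpha d_{t,i}+a$. If $\sum_iw_{t,i}G(z_i)\le0$, then $(\alpha,a)$ is admissible.*

**Proof.** Jensen's inequality gives $G(\overline z)\le\frac1n\sum_iG(z_i)$. Therefore

$$\Phi(\mathbf y_t+\mathbf z)-\Phi(\mathbf y_t)\le\frac1n\sum_i\big(\omega(y_{t,i})+\omega(\overline y_t)\big)G(z_i)\le0.\qquad\square$$

### 3.2 Local and Global Improvement of the Clustering

Let $A_T=\sum_{t<T}a_t$ and $\delta_r=\frac14(64K_r)^{-1/(r-1)}$.

**Theorem 1.** *For every sequence of proposals and every $T$, Algorithm 1 satisfies*

$$\mathrm{prop}_T\le\max\{\epsilon,\,4e^{-A_T}\},\qquad \ell_T(\mathbf u)\le\ell_0(\mathbf u)-\frac{A_T-\ln4}\eta,\tag{6}$$

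*and all but at most $\epsilon n$ points satisfy $\ell_{T,i}<\ell_{0,i}-(A_T-L)/\eta$. Moreover, in every round,*

$$a_t\ge\ln\frac1{Z_t(c)}\qquad\text{for all }c\in[-\eta,0],\tag{7}$$

*and, for every gauge $\Psi$ of order $r$ and every $\rho$ such that the round is $(\Psi,\rho)$-weak at some scale,*

$$a_t\ge\tfrac12\min\{\eta\gamma_t,\ \delta_rI(\Psi,\rho,\epsilon)\}.\tag{8}$$

**Proof.** Summing (2) gives $\eta(\ell_{T,i}-\ell_{0,i})\le y_{T,i}-A_T$. An unimproved point thus has $\phi(y_{T,i})\ge e^{\min\{A_T,L\}}$, and $\Phi(\mathbf y_T)\le4$ yields the first part of (6). The second part follows from $\overline y_T\le\ln4$. At most $4e^{-L}n=\epsilon n$ points have $y_{T,i}\ge L$, which gives the pointwise claim.

Inequality (7) is trivial if $Z_t(c)>1$. Otherwise, apply Lemma 2 with $G_1$, $\alpha=|c|/\eta$, and $a=\ln(1/Z_t(c))$.

To prove (8), let $0<\beta\le\delta_rI/\rho$. We first show that

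$$R(4\beta s)\le h(s)/16\qquad\text{for all }s\ge1.\tag{9}$$

If $s\in\mathcal S$, then (4) gives $4\beta s\le4\delta_r\ln(1+h(s))$. Since $4\delta_r\le1/16$, we obtain $R(4\beta s)\le(1+h(s))^{1/16}-1\le h(s)/16$.

Suppose that $s\notin\mathcal S$, and put $s^*=\sup\mathcal S$. Monotonicity of $h(s)/s^{r-1}$ gives $h(s)\ge\epsilon^{-1}(s/s^*)^{r-1}$. Also, (4) gives $I\le\rho\ln(1+1/\epsilon)/s^*\le\rho L/s^*$. Hence

$$R(4\beta s)\le K_r\,\frac4\epsilon\Big(\frac{4\delta_rs}{s^*}\Big)^{r-1}=\frac1{16\epsilon}\Big(\frac s{s^*}\Big)^{r-1}\le\frac{h(s)}{16}.$$

This proves (9).

Now let $\sigma$ be the scale in (3), and put $g=\gamma_t/\sigma$ and $s_i=\max\{1,|d_{t,i}|/\sigma\}$. We have

$$\rho\le g\le\sum_iw_{t,i}s_i\le\sum_iw_{t,i}\Psi(s_i)\le2.$$

The numbers $z_i=\beta(d_{t,i}/\sigma+g/2)$ therefore satisfy $|z_i|\le2\beta s_i$. By (9),

$$\sum_iw_{t,i}G_2(z_i)\le-\frac{\beta g}2+\sum_iw_{t,i}\,4\beta s_iR(4\beta s_i)\le-\frac{\beta g}2+\frac{\beta\rho}4\sum_iw_{t,i}\Psi(s_i)\le0.$$

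Setting $\beta=\eta\alpha\sigma$ in Lemma 2, we conclude that

$$(\alpha,\ \eta\alpha\gamma_t/2)\ \text{ is admissible whenever }\ 0\le\alpha\le\min\Big\{1,\frac{\delta_rI}{\rho\sigma\eta}\Big\}.\tag{10}$$

The largest such $\alpha$ gives (8). □

Theorem 1 recovers the two guarantees of [1] quoted in Section 1, with $Z_t$ computed under the new weights. Take $\epsilon<1/n$. Then (6) and (7) give $\mathrm{prop}_T\le4\prod_tZ_t(c_t)$ for *any* coefficients $c_t\in[-\eta,0]$. If instead $c_t\le-\eta$ for all $t$, convexity of $\ln Z_t$ gives $a_t/\eta\ge\ln(1/Z_t(c_t))/|c_t|$. Then (6) is the bound of [1, Lemma 8], up to the additive term $(\ln4)/\eta$ and without monotonicity.

Inequality (8) is the main addition. The algorithm does not use $\Psi$, $r$, $\rho$, or $\sigma$, so each round is credited according to the most favorable assumption it satisfies.

The exact search in Step 3 can be avoided, because (6) holds for any admissible pairs. By (10), trying $\alpha=1,1/2,1/4,\ldots$ with $a=\eta\alpha\gamma_t/2$ loses at most a factor 2 in (8), and each trial takes time $O(n)$. If $\Psi$, $\rho$, and $\sigma$ are fixed and known, the choice $\eta=\delta_rI/(\rho\sigma)$ permits $\alpha_t=1$ throughout. In that case only the weights differ from [1].

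**Example.** For weighted k-means with frozen memberships, every round with $\gamma_t>0$ is weak in an explicit way. Let cluster $j$ have center $\boldsymbol\mu_j$, total weight $W_j$, and weighted mean $\boldsymbol\mu_j+\boldsymbol\Delta_j$. Its points have

$$d_{t,i}=\|\boldsymbol\Delta_j\|^2-2\langle\mathbf x_i-\boldsymbol\mu_j,\boldsymbol\Delta_j\rangle,$$

so $\gamma_t=\sum_jW_j\|\boldsymbol\Delta_j\|^2$. Let $C_j$ be the weighted mean of $(\mathbf x_i-\boldsymbol\mu_j)(\mathbf x_i-\boldsymbol\mu_j)^\top$ over the cluster, and let $\lambda_t$ be the largest eigenvalue of any $C_j$. Then

$$\sum_iw_{t,i}d_{t,i}^2=\sum_jW_j\big(4\boldsymbol\Delta_j^\top C_j\boldsymbol\Delta_j-3\|\boldsymbol\Delta_j\|^4\big)\le4\lambda_t\gamma_t.$$

Thus (8) applies with $\Psi(s)=s^2$ and $\rho^2=\gamma_t/(4\lambda_t)$. The guarantee depends on the weighted spread of the clusters rather than on their farthest point.

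### 3.3 Removing the Target Proportion

**Theorem 2.** *There is a scheme without parameters that has the following property. For every gauge $\Psi$ of order $r$, every $\rho$, and every $\epsilon\le1/2$, if all rounds are $(\Psi,\rho)$-weak at scale 1, then within $O_r(\ln(1/\epsilon)/I)$ rounds it finds models that improve all but at most $\epsilon n$ points.*

**Proof.** For $m=4,8,16,\ldots$, perform the following run from the initial models, and keep the result with the fewest unimproved points. Start with $L=\eta=m$ and $\mathbf y=\mathbf 0$, and use the weights of Algorithm 1. If some pair $(\alpha,L/m)$ is admissible, accept the proposal with that pair. Otherwise, discard the proposal and multiply $L$, $\eta$, and $\mathbf y$ by $(L-1)/L$. Stop after $m$ accepted proposals, or abandon the run if $L<3$. A run takes at most $2m$ rounds.

Rescaling preserves $\Phi\le4$. Indeed, $\Phi/2=E+F$, where $E$ is an average of terms $e^{\min\{y,L\}}$ and $F\le1$ is an average of terms $\psi(\min\{y,L\})$. Rescaling leaves $F$ unchanged. By Jensen's inequality, it replaces $E$ by at most $E^{(L-1)/L}\le\max\{E,1\}$.

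After $m$ acceptances, $y_i/L=1+\sum_t\alpha_td_{t,i}$. Unimproved points thus have $y_i\ge L$, so their proportion is at most $4e^{-L}$ for the final value of $L$.

Let $L_0=\lceil\ln(4/\epsilon)\rceil\ge3$ and $\epsilon_0=4e^{-L_0}\in(\epsilon/e,\epsilon]$, and let $I_0=I(\Psi,\rho,\epsilon_0)$. Suppose that $m\ge2L_0/(\delta_rI_0)$, which implies $m\ge L_0$. By (8) and the monotonicity of $\Phi$, no proposal is discarded when $L=L_0$. As $L$ decreases in unit steps, the run ends with $L\ge L_0$ and succeeds.

It remains to compare $I_0$ with $I$. If $s\ge1$ and $h(s)\le1/\epsilon_0$, then $\max\{1,se^{-1/(r-1)}\}\in\mathcal S$. This gives $I_0\ge e^{-1/(r-1)}I$. Summing the lengths of the runs completes the proof. □

## 4 Optimality

### 4.1 The Exponential Update

The update of [1] is $w_{t+1,i}\propto w_{t,i}e^{-\hat c_td_{t,i}}$, with $\mathbf w_0=\mathbf u$. Let $c_t$ minimize $Z_t$. When $\gamma_t>0$, the exact coefficient and both closed-form choices of [1] satisfy $\hat c_t\in[c_t,0]$.

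**Lemma 3.** *Fix $1<p<\infty$ and $T$. For all large even $n$, there are $T$ proposals such that, for any choices $\hat c_t\in[c_t,0]$, every round is $(s^p,1/4)$-weak at scale 1 and half of the points are never improved.*

**Proof.** Take a set $\mathcal H$ of $n/2$ points and distinct points $i_0,\ldots,i_{T-1}$ outside it. Let $\mathbf d_t$ equal $-1$ on $\mathcal H$, $M=(n/4)^{1/p}$ at $i_t$, and 0 elsewhere, with equality in (2). No point outside $\mathcal H$ improves.

We show by induction that, as $n\to\infty$, $w_{t,i}=(1+o(1))/n$ uniformly over $i\notin\{i_0,\ldots,i_{t-1}\}$. This implies $\gamma_t\to1/2$ and $\sum_iw_{t,i}|d_{t,i}|^p\to3/4$, as required.

Assume the claim at time $t$. The equation $Z_t'(c_t)=0$ gives $w_{t,i_t}Me^{|c_t|M}\le1$. Hence $|\hat c_t|=O((\ln n)/M)\to0$, and the updated weight of $i_t$ is at most $1/M\to0$ before normalization. All other weights are multiplied by $1+o(1)$. The normalization coefficient therefore tends to 1, and the claim holds at time $t+1$. □

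### 4.2 Arbitrary Weighting Schemes

Consider a scheme that chooses its weights adaptively and receives arbitrary proposals that are $(\Psi,\rho)$-weak at scale 1. We allow it to choose arbitrary *real* step lengths *after* seeing all $T$ proposals. It succeeds if $\sum_t\alpha_td_{t,i}\ge0$ for at most $\epsilon n$ points. Let $T^*=T^*(\Psi,\rho,\epsilon)$ be the least $T$ for which success can be guaranteed for every $n$.

From now on, $\rho\le1/8$, $\epsilon\le1/64$, and $\Lambda=\ln(1/\epsilon)$. For independent copies $X_t$ of a random variable $X$, put

$$q_T(X)=\inf_{\boldsymbol\alpha\in\mathbb R^T}\Pr\Big[\sum_{t<T}\alpha_tX_t\ge0\Big].$$

Splitting the sum into independent blocks gives $q_{jm}(X)\ge q_m(X)^j$.

**Lemma 4.** *Let $X$ be bounded, with $\mathbb EX<-\rho$. Suppose that $|X|\le1$, or that $\Psi(|X|)$ is bounded with mean less than 1. If $q_T(X)>\epsilon$, then $T^*>T$.*

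**Proof.** Draw independent copies $X_{t,i}$ of $X$, and fix a small $\zeta>0$. In round $t$, set $d_{t,i}=-1/2$ if $w_{t,i}>\zeta$, and $d_{t,i}=X_{t,i}$ otherwise. If this vector violates (3) at scale 1, replace it by $-\mathbf 1/2$.

Condition on the past. The two weighted sums in (3) have variance $O(\zeta)$, and their means satisfy (3) with a slack independent of $n$ and $\mathbf w_t$. The only exception is the first inequality when $|X|\le1$, and it then holds surely. By Chebyshev's inequality, we can choose $\zeta$ independently of $n$ so that, with probability at least $3/4$, no replacement ever occurs.

The empirical frequencies of all halfspaces of $\mathbb R^T$ converge uniformly to their probabilities, by the Vapnik–Chervonenkis theorem [18]. Hence, for large $n$ and with probability at least $3/4$, every $\boldsymbol\alpha$ has $\sum_t\alpha_tX_{t,i}\ge0$ for at least $n(q_T(X)+\epsilon)/2$ points. At most $T/\zeta$ points ever have weight above $\zeta$. For large $n$, the scheme therefore fails with probability at least $1/2$. □

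We use two choices of $X$. The first covers small variations.

**Lemma 5.** *Let $X\in\{-1,1\}$ have mean $-\mu$, with $0<\mu<1$, and let $\tau=\mu\sqrt T$. Then*

$$q_T(X)\ge\frac14\exp\Big(-\frac{\tau^2/2+2\tau}{1-\mu^2}\Big).$$

**Proof.** For uniform signs, symmetry and Chebyshev's inequality show that the event $\{\sum_t\alpha_tX_t\ge0,\ \sum_tX_t\le2\sqrt T\}$ has probability at least $1/4$. On this event, the likelihood ratio of the biased signs to the uniform ones is at least

$$(1-\mu^2)^{T/2}\Big(\frac{1-\mu}{1+\mu}\Big)^{\sqrt T}.$$

Now use $-\ln(1-\mu^2)\le\mu^2/(1-\mu^2)$ and $\ln\frac{1+\mu}{1-\mu}\le2\mu/(1-\mu^2)$. □

The second covers large variations. Rare jumps of a single size would not suffice, since the scheme could avoid most of them by concentrating its steps on a few rounds. A tail proportional to $1/y$ removes the benefit of doing so.

**Lemma 6.** *Let $0<\kappa\le b$ and $M=\min\{b,\kappa/U\}$, with $U$ uniform on $(0,1)$. Let $X=\chi M-2\rho$, with $\chi$ an independent uniform sign, and put $\nu=\kappa/(16\rho)$. If $1\le m\le b\max\{1,\nu\}/(8\rho)$, then $q_m(X)\ge\min\{1,\nu\}/32$.*

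**Proof.** We may assume $\sum_t|\alpha_t|=1$. Put $v_t=|\alpha_t|/(4\rho)$ and $V_t=\min\{1,v_t^2M_t^2\}$.

Condition on values of the $M_t$ for which $\sum_tV_t\ge1$. The sum $Y=\sum_t\alpha_t\chi_tM_t$ is then symmetric, with $\mathbb EY^2\ge16\rho^2$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Paley–Zygmund inequality gives $\Pr[Y\ge2\rho]\ge3/32$, and $Y\ge2\rho$ implies $\sum_t\alpha_tX_t\ge0$. It thus suffices to prove

$$\Pr\Big[\sum_tV_t\ge1\Big]\ge\frac{\min\{1,\nu\}}3.\tag{11}$$

This event is certain if some $\kappa v_t\ge1$, so assume otherwise. Let $\mathcal J=\{t:v_t\ge1/(8\rho m)\}$. Since $\sum_tv_t=1/(4\rho)$, we have $\kappa\sum_{t\in\mathcal J}v_t\ge2\nu$. Also $bv_t\ge1/\max\{1,\nu\}$ on $\mathcal J$, and $\Pr[M\ge y]=\kappa/y$ for $\kappa\le y\le b$.

If $\nu\le1$, each $t\in\mathcal J$ has $\Pr[V_t=1]=\kappa v_t$. The left side of (11) is then at least $1-e^{-2\nu}\ge\nu/3$.

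If $\nu>1$, taking $y=\min\{b,1/v_t\}$ gives $\mathbb EV_t\ge\kappa v_t\min\{1,bv_t\}\ge\kappa v_t/\nu$ on $\mathcal J$. So $\sum_tV_t$ has mean $E\ge2$ and variance at most $E$. By Cantelli's inequality, it is below 1 with probability at most $E/(E+(E-1)^2)\le2/3$. □

**Theorem 3.** *Let $\lambda=((r-1)/2^{15})^{1/(r-1)}$. For every gauge $\Psi$ of order $r$, every $\rho\le1/8$, and every $\epsilon\le1/64$,*

$$\frac\lambda{2^{18}}\cdot\frac{\ln(1/\epsilon)}{I}\ \le\ T^*(\Psi,\rho,\epsilon)\ \le\ \Big\lceil\frac2{\delta_r}\cdot\frac{\ln(4/\epsilon)}{I}\Big\rceil.$$

**Proof.** The upper bound is Theorem 1 with $\eta=1$, since $\gamma_t\ge\rho\ge I$.

For the lower bound, choose $s\in\mathcal S$ such that $(\rho/s)\ln(1+h)\le2I$, where $h=h(s)\in[\rho,1/\epsilon]$.

Suppose first that $s\le1024/\lambda$. Then $I\ge\lambda\rho^2/2^{12}$. Apply Lemma 5 with $\mu=2\rho$ and $T=\lfloor\Lambda/(64\rho^2)\rfloor$. We have $\tau\le\sqrt\Lambda/4$ and $\Lambda>4$, so $q_T(X)\ge\frac14e^{-0.3\Lambda}>\epsilon$. Lemma 4 gives $T^*>\Lambda/(64\rho^2)\ge\lambda\Lambda/(2^{18}I)$.

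Suppose now that $s>1024/\lambda$. Take $X$ from Lemma 6, with $b=\lambda s$ and $\kappa=1024\rho/h\le b$, so that $\nu=64/h$. Then $\mathbb EX=-2\rho$. Moreover $|X|\le s$, so $\Psi(|X|)$ is bounded. Integrating the tail of $M$ gives $\mathbb EM^r\le r\kappa b^{r-1}/(r-1)$. Since $2M\le s$ and $\kappa\Psi(s)/s=1024$,

$$\mathbb E\Psi(2M)\le\Psi(s)\,\frac{2^r\,\mathbb EM^r}{s^r}\le\frac{2^{13}\lambda^{r-1}}{r-1}=\frac14.$$

Hence $\mathbb E\Psi(|X|)\le\mathbb E\Psi(2M)+\Psi(4\rho)\le3/4$, and Lemma 4 applies to $X$.

Let $m=\lfloor b\max\{1,\nu\}/(8\rho)\rfloor$ and $q=\min\{1/32,2/h\}\ge2\epsilon$. By Lemma 6, $q_m(X)\ge q$. The largest integer $j$ with $q^j>\epsilon$ is positive, and is therefore at least $\Lambda/(2\ln(1/q))$. We also have

$$\ln(1/q)\le\max\{1,\nu\}\ln(1+h).$$

This is clear for $h\ge64$. For $h<64$, it follows from $\ln(1+h)\ge(h/64)\ln65$. Since $q_{jm}(X)>\epsilon$, we conclude that

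$$T^*>jm\ge\frac\Lambda{2\ln(1/q)}\cdot\frac{\lambda s\max\{1,\nu\}}{16\rho}\ge\frac{\lambda s\Lambda}{32\rho\ln(1+h)}\ge\frac{\lambda\Lambda}{64I}.\qquad\square$$

The constants depend only on $r$, so they are absolute for all gauges of order 2. The order cannot be lowered to 1. For $\Psi(s)=s$, a proposal may set $d_{t,i}=-1/w_{t,i}$ at a single point and 0 elsewhere, and then $(1-\epsilon)n$ rounds are needed.

### 4.3 Explicit Rates

TABLE 1
Optimal Number of Rounds, with $\Lambda=\ln(1/\epsilon)$

| Size of the variations | Gauge $\Psi(s)$ | Order of $T^*$ |
|---|---|---|
| Maximum, as in (1) | $s^2$ up to 1, then $\infty$ | $\rho^{-2}\Lambda$ |
| Second moment, with range $B\ge1$ | $s^2$ up to $B$, then $\infty$ | $b\Lambda/(\rho\ln(1+\rho b))$, where $b=\min\{B,1/(\rho\epsilon)\}$ |
| Stretched exponential, $0<\vartheta\le1$ | $s^2\exp(s^\vartheta-1)$ | $\rho^{-2}\Lambda+\rho^{-1}\Lambda^{1/\vartheta}$ |
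| Moment of order $p>1$ | $s^p$ | $\rho^{-2}\Lambda+(\epsilon\rho^p)^{-1/(p-1)}$ |

The constants may depend on $\vartheta$ in the third row and on $\min\{p,2\}$ in the fourth. The first row is the classical rate of [2].

Each row follows from Theorem 3 by maximizing $f(s)=s/(\rho\ln(1+h(s)))$ over $\mathcal S$. In the first two rows, $h(s)=\rho s$ and $f$ is increasing. In the fourth, $\ln f$ is convex in $\ln s$, because $\ln(1+e^x)$ is log-concave. The maximum is therefore at $s=1$ or at $s=(\rho\epsilon)^{-1/(p-1)}$.

In the third row, $h(s)\ge\rho s$ gives $f(s)=O(\rho^{-2})$ when $s^\vartheta\le2\ln(e/\rho)$. For larger $s\in\mathcal S$, we have $s^\vartheta/2\le\ln h(s)\le\Lambda$, so $f(s)=O(\Lambda^{1/\vartheta-1}/\rho)$. The two endpoints of $\mathcal S$ give matching lower bounds.

For $p>2$ and small $\rho$, the two terms of the last row balance near $\epsilon=\rho^{p-2}$, up to logarithmic factors. Above that threshold, even the leading constant can be determined.

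**Theorem 4.** *Fix $p>2$, and let $\rho,\epsilon\to0$ with $\rho^{p-2}/\epsilon\to0$. Then*

$$T^*(s^p,\rho,\epsilon)=(2+o(1))\,\rho^{-2}\ln(1/\epsilon),$$

*and Algorithm 1 with $\eta=1$ attains this bound.*

**Proof.** Fix $\xi\in(0,1/2)$. The convex function

$$G(z)=z+e^\xi z^2/2+K_2e^L\xi^{2-p}|z|^p$$

is a majorant. To see this, use the first bound of Lemma 1 for $|z|\le\xi$, and the second, with $r=2$, for $|z|>\xi$.

Take $\alpha=\rho$ and $a=(1-2\xi)\rho^2/2$. The numbers $z_i=\rho d_{t,i}+a$ have weighted $L_p$ norm, and hence $L_2$ norm, at most $\rho(1+\rho)$. Since $e^L\rho^p=o(\rho^2)$,

$$\sum_iw_{t,i}G(z_i)\le\frac{\rho^2}2\big(e^\xi-1-2\xi+o(1)\big),$$

which is eventually negative. By Lemma 2 and (6), $\lceil L/a\rceil$ rounds suffice.

Conversely, apply Lemma 5 with $\mu=(1+\xi)\rho$ and $T=\lfloor2(1-\xi)\Lambda/\mu^2\rfloor$. It gives $q_T(X)\ge e^{-(1-\xi+o(1))\Lambda}$, which eventually exceeds $\epsilon$. Lemma 4 then gives $T^*>T$. Let $\xi\to0$ in both bounds. □

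## 5 Conclusion

The boosting guarantee for weighted clustering needs neither bounded loss variations nor identical leveraging coefficients. A weighted moment of any order above one suffices. The rate (4) determines the number of rounds up to a constant factor, and one scheme attains it without knowing which assumption holds.

As in [1], the guarantees measure improvement over the initial models, not distance to an optimal clustering. The lower bounds describe what the weak assumption alone implies for large $n$, and a particular clustering algorithm may do better. The leading constant in the polynomial regime remains open, as does the practical behavior of the scheme, which we have not tested experimentally.
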